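# A Cube-Root Law for Processor Communications in Maximum Likelihood Emission Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

When the pixels of an emission tomography image are divided among processors, every iteration of the EM-ML algorithm requires an exchange of projections. We determine, up to logarithmic factors, how many bits must be exchanged in the worst case by any method that brings the normalized log-likelihood within $\epsilon$ of its maximum. Each processor knows only its own rows of the system matrix, messages are broadcast, and local computation is not charged. Let $V$ be the number of pixels plus the number of values sent in one exchange. We give a deterministic scheme that sends $O(V\epsilon^{-1/3}\log^9(V/\epsilon))$ bits. It applies to all positive data and to every system matrix in which each tube has an entry of at least $2^{-V}$. We also show that, for small $\epsilon\ge V^{-3}$, every randomized method needs $\Omega(V\epsilon^{-1/3}/\log^{14}(1/\epsilon))$ bits, already with two processors. When there are no more pixels than tubes, the accuracy guaranteed by $K$ EM-ML iterations therefore costs the traffic of about $K^{1/3}$ iterations, and this exponent is optimal. The results concern total traffic, and not running time or the number of messages.

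# Chapter 1. Introduction and Overview

## 1.1 Positron Emission Tomography

In the Poisson model of emission tomography [19, 13], an image has $B$ pixels and a scanner has $D$ tubes. An emission in pixel $b$ is recorded in tube $d$ with probability $p_{bd}$, where $\sum_d p_{bd}=1$. The recorded counts are normalized so that $n_d^*>0$ and $\sum_d n_d^*=1$. Apart from a constant, the negative log-likelihood of an image $\lambda\ge0$ is

$$\ell(\lambda)=\sum_b\lambda_b-\sum_d n_d^*\log\lambda_d^*,\qquad \lambda_d^*=\sum_b\lambda_bp_{bd}.$$

We call $\lambda$ *$\epsilon$-accurate* if $\ell(\lambda)\le\min\ell+\epsilon$. We do not assume that the data can be fitted exactly or that the minimizer is unique.

## 1.2 EM-ML Algorithm and Processor Communications

The EM-ML iteration is

$$\lambda_b^{k+1}=\lambda_b^k\sum_d \frac{n_d^*p_{bd}}{\lambda_d^{*k}}.$$

From the uniform image it is $(\log B)/K$-accurate after $K$ iterations; see [23] and the account in [4]. For data that can be fitted exactly, this also follows from the series bounds in Olesen's dissertation [17].

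Suppose that processor $\mathcal P_i$ stores the rows of $P=\{p_{bd}\}$ for a nonempty set $B_i$ of pixels. Let $D_i$ be the set of tubes in which these rows have a nonzero entry. A synchronization transmits the partial projections, which are $\sum_i|D_i|$ numbers. We define the *volume* of the problem as

$$V=B+\sum_i|D_i|.$$

If $B\le D$, the volume is at most twice the size of a synchronization.

Olesen [17] found that this traffic can saturate a network of workstations. He proposed several local iterations between synchronizations, analyzed a relaxed iteration with small steps, and showed experimentally that most synchronizations could be omitted. His work raises the question of how far communication can be reduced.

The EM-ML bound gives traffic of order $V/\epsilon$, up to logarithms. Momentum methods have been studied for Poisson likelihoods [9]. However, even an error of $O(k^{-2})$ with one synchronization per iteration would give only $V\epsilon^{-1/2}$. General results on the communication needed for optimization [21, 22, 7] give bounds that grow at least quadratically with the dimension or depend on conditioning.

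Two recent results about matrix-vector products are closer to our subject. Karmarkar, O'Carroll and Sidford [12] solve matrix games with bounded entries to additive error $\delta$ with about $\delta^{-2/3}$ products, by building a model of the matrix during the computation. Diakonikolas and Kornowski [6] show that this saving disappears for relative error and arbitrary nonnegative matrices. There, deterministic methods need about $\delta^{-1}$ products. The Poisson likelihood also measures relative errors, and our scheme uses messages other than projections.

## 1.3 Objectives and Overview

The following model is used. All processors know $B$, $D$, the partition of the pixels, $n^*$ and $\epsilon\le1/2$. Each knows only its own rows of $P$. The processors share a clock and a broadcast channel, and at each time step a processor may send a message or remain silent. Every message must carry its sender and its step number, so that timing is not a free source of information. The *traffic* is the total number of bits sent. Local arithmetic is exact and is not charged. For two processors this is the usual two-party model, up to the cost of the step numbers.

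Our only assumption on $P$ is

$$\max_b p_{bd}\ge 2^{-V}\quad\text{for every } d, \tag{1.1}$$

which lets the scale of a tube be written with $O(\log V)$ bits. Throughout, $\Lambda=\log(V/\epsilon)$. We obtain three results.

1. A method for predicting many projections from few messages (Chapter 2).
2. A deterministic scheme that gives every processor an $\epsilon$-accurate image with traffic $O(V\epsilon^{-1/3}\Lambda^9)$, for any number of processors (Theorem 3.4.2).
3. A lower bound $\Omega(V\epsilon^{-1/3}/\log^{14}(1/\epsilon))$ for all randomized methods on two processors, for small $\epsilon\ge V^{-3}$ (Theorem 4.3.1).

**Predicted projections.** All processors keep a common prediction of every partial projection. The processor that owns it stays silent unless the prediction is poor. Each correction lowers a Kullback discrimination by $1/s$, so about $s$ corrections per projection give precision $s^{-1/2}$ for the whole computation. This is the mistake-bound argument of Littlestone [14] and Hardt and Rothblum [10], with the update of [3]. We adapt it to pixel values whose scales are unknown and changing.

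**Convergence with reduced communications.** The processors iterate with the predictions and synchronize $s$ times. Each synchronization reveals the accumulated prediction error, which is then compensated. The remaining error is about $s^{-3/2}$, and the curvature of the logarithm turns it into a likelihood error of about $s^{-3}$. The main difficulty is to do this with no dependence on the entries of $P$. We handle it by resetting any variable that leaves a slowly growing interval.

The saddle-point form of the likelihood appears in [11]. The idea of learning the matrix from failed predictions comes from [12]. The anchoring, the compensation and the matrix-dependent weights are related to [2], [18] and [20], respectively.

**Lower bound.** We construct reconstruction problems whose solution reveals a very small correlation between two random matrices. An inequality of Hadar, Liu, Polyanskiy and Shayevitz [8] shows that this requires many bits.

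**Scope.** The scheme uses polynomially many arithmetic operations, but every processor does more work than the serial EM-ML algorithm, and the corrections are many short messages. The lower bound is a worst case over $P$ and does not concern a particular scanner. No experiments are reported.

# Chapter 2. Predicted Projections

## 2.1 Basic Properties and Definitions

The letters $C$ and $c$ denote positive absolute constants that may change from line to line. A positive number is *moderate* if it and its reciprocal are at most $(V/\epsilon)^C$. We write $\lceil x\rceil_2$ for the least integer power of two that is at least $x$. Products, quotients and squares of vectors are taken componentwise, and a dot denotes the inner product. Let

$$\varphi(t)=t-1-\log t,\qquad \mathcal D(a,a')=\sum_l\Big(a_l\log\frac{a_l}{a_l'}-a_l+a_l'\Big)\ge0 .$$

**Proposition 2.1.1** *With traffic $O(V\Lambda)$, the processors can replace $\ell$ by*

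$$F(x)=\sum_bx_b-\sum_dn_d\log(Ax)_d ,$$

*where $n$ is known to all, column $b$ of $A$ is known to the owner of pixel $b$, and the following hold for a moderate $\zeta<1/D$.*

1. *$\sum_dn_d=1$ and $n_d\ge\zeta/D$.*
2. *$A_{db}\in\{0\}\cup[\zeta,1]$, and $A_{db}=0$ if $p_{bd}=0$. Every tube has an entry above $1/2$, and every pixel has a nonzero entry.*
3. *If $\epsilon/(8B)\le x_b\le2$ for all $b$ and $F(x)\le\min F+\epsilon/4$, then $x$ is $\epsilon$-accurate.*

*Proof.* The processors announce the numbers $|D_i|$. For each $d\in D_i$, processor $\mathcal P_i$ then announces the exponent of its largest entry, if that entry is at least $2^{-V}$. Put $A_{db}=p_{bd}/\lceil\max_{b'}p_{b'd}\rceil_2$, replace entries below $\zeta$ by zero, and put $n_d=(1-\zeta)n_d^*+\zeta/D$. Properties 1 and 2 follow, since every pixel has an entry of at least $1/D$.

On the box in property 3 we have $\epsilon/(16B)\le(Ax)_d\le2B$. Hence, for $\zeta=(\epsilon/V)^C$ with $C$ large, $F-\ell$ is within $\epsilon/8$ of a constant on that box. A minimizer of $\ell$ has sum one. Adding $\epsilon/(8B)$ to each of its pixels puts it in the box and raises $\ell$ by at most $\epsilon/8$. Comparison with this point gives $\ell(x)\le\min\ell+5\epsilon/8$. $\square$

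Let $\hat x$ minimize $F$ over $x\ge0$, and put $\hat y=A\hat x$ and $\hat r=n/\hat y$. The Karush-Kuhn-Tucker conditions give $A^T\hat r\le1$ and $\sum_b\hat x_b=1$. It follows that $\hat y_d\le1$ and $n_d\le\hat r_d\le2$. Define

$$\mathcal L(x,r)=\sum_bx_b-r\cdot Ax+\sum_dn_d\log\frac{r_d}{\hat r_d},\qquad \Delta(r)=\sum_dn_d\,\varphi\Big(\frac{r_d}{\hat r_d}\Big).$$

The unknown vector $\hat r$ enters $\mathcal L$ only through an additive constant.

**Proposition 2.1.2** *Let $x\ge0$, $q=Ax/\hat y$, and let $r$ and $\theta$ be positive vectors. Then $\mathcal L(x,\hat r)=\sum_bx_b-n\cdot q\ge0$, $\ \mathcal L(\hat x,r)=-\Delta(r)$, and*

$$\mathcal L(x,\theta\hat r)=\mathcal L(x,\hat r)+\sum_dn_d\big[(1-\theta_d)q_d+\log\theta_d\big].$$

*Proof.* The identities follow from $\hat r_d\hat y_d=n_d$ and $\sum_b\hat x_b=\sum_dn_d=1$. The inequality follows from $A^T\hat r\le1$. $\square$

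## 2.2 Prediction with Few Corrections

A *line* is a nonzero vector $\sigma\ge0$ of length at most $V$, with moderate nonzero entries, that is known to one processor, its owner. A *query* is a pair $(w,h)$ of vectors known to all processors, with $|h|\le2w$. The *widths* $w_l$ are powers of two in $[w_0,16]$, where $w_0$ is moderate. They never decrease from one query to the next. Queries may depend on earlier messages.

**Proposition 2.2.1** *Let $s\ge2$ be a moderate integer. With $O(s\Lambda^2)$ messages in all, the owner can ensure that at every query all processors know $\lceil\sigma\cdot w\rceil_2$ and a common number $\tilde y$ with*

$$|\sigma\cdot h-\tilde y|\le6\sqrt{\frac{(\sigma\cdot w)\,(\sigma\cdot(h^2/w))}{s}}+\frac{16\,\sigma\cdot w}{s}.$$

*If the number of queries is moderate, each message has $O(\Lambda)$ bits.*

*Proof.* The owner announces $m=\lceil\sigma\cdot w\rceil_2$ whenever it changes. This divides the queries into $O(\Lambda)$ phases.

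Consider the pairs $(l,\gamma)$, where $l$ is a coordinate and $\gamma$ is a power of two in $[w_0,16]$. Their number is $M=O(V\Lambda)$. All processors keep a positive vector $\tilde\pi$ indexed by these pairs, and set its entries to $1/M$ at the start of each phase. A query is represented by

$$\xi_{l\gamma}=\begin{cases}h_l/(2\gamma)&\text{if }\gamma=w_l,\\0&\text{otherwise,}\end{cases}$$

so that $|\xi|\le1$.

For the analysis, fix any query of the phase, with widths $w'$, and consider the queries up to that one. Put $\pi_{l\gamma}=\sigma_l\gamma/(2m)$ for $\gamma\le w_l'$, and $\pi_{l\gamma}=0$ otherwise. Then $\sum\pi_{l\gamma}\le1$, and each query considered satisfies

$$\pi\cdot\xi=\frac{\sigma\cdot h}{4m},\qquad \pi\cdot\xi^2=\frac{\sigma\cdot(h^2/w)}{8m}.$$

The owner can compute both numbers without knowing $w'$.

At each query, the owner looks for $\theta=\pm2^{-j}$, $1\le j\le\lceil\log_2s\rceil$, such that

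$$\theta\,(\pi-\tilde\pi)\cdot\xi-\theta^2\,\pi\cdot\xi^2>1/s .$$

If one exists, the owner announces it, all processors replace $\tilde\pi$ by $\tilde\pi(1+\theta\xi)$, and the test is repeated. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, such a correction changes $\mathcal D(\pi,\tilde\pi)$ by

$$-\pi\cdot\log(1+\theta\xi)+\theta\,\tilde\pi\cdot\xi\le-\theta\,(\pi-\tilde\pi)\cdot\xi+\theta^2\,\pi\cdot\xi^2<-1/s .$$

Initially $\mathcal D(\pi,\tilde\pi)\le1+\log M$. A phase therefore contains at most $s(1+\log M)$ corrections.

When no correction applies,

$$|(\pi-\tilde\pi)\cdot\xi|\le\min_\theta\Big(|\theta|\,\pi\cdot\xi^2+\frac1{s|\theta|}\Big)\le3\sqrt{\frac{\pi\cdot\xi^2}{s}}+\frac2s .$$

For the last step, take the largest admissible $|\theta|$ not exceeding $(s\,\pi\cdot\xi^2)^{-1/2}$. The result follows with $\tilde y=4m\,\tilde\pi\cdot\xi$, because $m\le2\sigma\cdot w$. $\square$

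# Chapter 3. A Reduced Communications Scheme

## 3.1 Stages and Weights

The scheme consists of $O(\Lambda^2)$ stages. A stage starts from a common vector $r^0$ with $n_d\le r_d^0\le2$. It seeks a saddle point of $\mathcal L$ on the box

$$0\le x_b\le1,\qquad n_d/2\le r_d\le8r_d^0. \tag{3.1}$$

In this chapter the index $k$ runs over both pixels and tubes. We use the coordinates $z_b=x_b$ and $z_d=r_d/r_d^0-1$. In these coordinates the box contains $0$, and $|z_k|\le7$ on it.

Define a symmetric matrix $S$ and a skew-symmetric matrix $J$ by

$$S_{db}=S_{bd}=J_{db}=-J_{bd}=r_d^0A_{db},$$

with all other entries zero. The gradient of $\mathcal L$, with the sign of its tube components reversed, is

$$G(z)=g(z)+Jz,\qquad g_b=1-\sum_dS_{bd},\qquad g_d=-\frac{n_d}{1+z_d}.$$

Row $b$ of $S$ is a line. Row $d$ is a sum of lines, one for each processor that has a nonzero entry in it. There are at most $V$ lines.

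Put

$$\Lambda_0=\log\frac{2D}{\zeta},\qquad \mu=\frac{c_1}{\Lambda_0},\qquad \epsilon_0=\frac{c_2\,\epsilon}{\Lambda_0^3},\qquad \eta=\sqrt{\frac{\mu\epsilon_0}{8}},\qquad \nu_d=\frac{\mu n_d}{\eta}.$$

Here $\Lambda_0$ is of order $\Lambda$, and $c_1$ is a small constant. The constant $c_2$ is then chosen small, in particular so that $98\eta\le\mu$.

Step sizes are derived from the following function of a vector $w\ge0$:

$$\Psi(w)=\sum_d\Big[w_dW_d+\tfrac12\nu_dw_d^2+H_d(W_d)\Big],\qquad W_d=(Sw)_d ,$$

where $H_d(0)=0$ and $H_d'(W)=\min(W/\nu_d,\,14\Lambda_1)$. The number $\Lambda_1\ge1$ is fixed below. The derivative $H_d'$ is nondecreasing and concave. Hence, whatever $\Lambda_1$ is, $\nabla\Psi$ is nondecreasing in every coordinate and

$$\nabla\Psi(w)\ge Sw,\qquad \nabla\Psi(tw)\le t\,\nabla\Psi(w)\ \ (t\ge1),\qquad w\cdot\nabla\Psi(w)\le2\Psi(w). \tag{3.2}$$

The remaining parameters are chosen in this order.

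- The number $w_0\le1$ is a moderate power of two such that $\Lambda_2\Psi(w_0\mathbf 1)\le c_4\epsilon_0$, where $\Lambda_2=\log_2(64/w_0)$. Since $H_d(W)\le W^2/(2\nu_d)$, it can be chosen independently of $\Lambda_1$.
- We put $\beta=c_3/\Lambda_2\le1$ and $\Lambda_1=C_3\Lambda_2^2$. The absolute constants $c_3,C_3,c_4$ are determined in Proposition 3.3.1.
- We put $\alpha=28/\sqrt s$, where $s\ge2$ is the least integer with $2\Lambda_1^2\alpha/s\le\eta$.

Thus

$$s=O(\Lambda^4\epsilon^{-1/3}). \tag{3.3}$$

Every coordinate has a *radius* $\rho_k$, which starts at $w_0$ and never decreases. Its width is $w_k=\lceil\rho_k\rceil_2$. Let $\widetilde W_d$ be the sum of the announced numbers $\lceil\sigma\cdot w\rceil_2$ over the lines of tube $d$, so that $W_d\le\widetilde W_d\le2W_d$. The *weights* are

$$a_d=\big\lceil\widetilde W_d+\nu_dw_d\big\rceil_2,\qquad a_b=\Big\lceil\sum_dS_{bd}\big(w_d+H_d'(\widetilde W_d)\big)\Big\rceil_2,\qquad \omega_k=\frac{a_k}{w_k}.$$

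The owner of pixel $b$ announces $a_b$ whenever it changes. Each $a_k$ is nondecreasing, and by (3.2)

$$Sw\le\nabla\Psi(w)\le a\le4\nabla\Psi(w)\le8\nabla\Psi(\rho). \tag{3.4}$$

## 3.2 Iteration with Reduced Communications

A stage has $s$ cycles of $T$ local steps. All processors perform the same steps, starting from $z=0$. We write $\langle\cdot\rangle_j$ for the average over the steps of cycle $j$, with $z$ taken at the start of each step. Put $\bar z^j=\langle z\rangle_j$ and $\bar z^0=\bar e^0=0$.

**Between synchronizations.** A step in cycle $j$ consists of four tasks.

(i) Bring the widths and weights up to date.

(ii) Apply Proposition 2.2.1 to every line, with $h=z-\bar z^{j-1}$. Adding the predictions with the signs of $J$ gives a prediction $\tilde y$ of $Jh$. Its error $e=Jh-\tilde y$ is not transmitted.

(iii) Compute
$$f=g(z)+J\bar z^{j-1}+\tilde y+\bar e^{j-1}+\alpha\omega h ,$$
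and let $z'$ be the projection of $z-f/(T\alpha\omega)$ on the box.

(iv) For each $k$, set $z_k=z_k'$ if $|z_k'|\le\rho_k$. Otherwise *reset* the coordinate: set $z_k=0$ and multiply $\rho_k$ by $1+\beta$.

**At synchronization.** After cycle $j$, the owners announce $\sigma\cdot\bar z^j$ for all lines. Every processor then knows $J\bar z^j$ and

$$\bar e^j=\langle e\rangle_j=J\bar z^j-J\bar z^{j-1}-\langle\tilde y\rangle_j .$$

The constants $g_b$ are announced once, before the first cycle. The stage returns the point $(\bar x,\bar r)$ with coordinates $\frac1s\sum_{j=1}^s\bar z^j$.

At every step $|z_k|\le\rho_k\le14$. The radii never decrease, so $|\bar z^{j-1}_k|\le\rho_k$ as well, and the queries in (ii) are admissible. By (3.2) and (3.4), each pair $(a_k,w_k)$ changes at most $2\Lambda_2$ times. Each coordinate is reset at most $\Lambda_2/\beta$ times.

**Proposition 3.2.1** *At every step,*

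$$|e_k|\le\alpha a_k,\qquad \sum_k\frac{e_k^2}{\omega_k}\le\frac{72}{s}\sum_k\omega_kh_k^2+\frac{512}{s^2}\,a\cdot w .$$

*Proof.* Add the bounds of Proposition 2.2.1 over the lines of row $k$. The Cauchy-Schwarz inequality and $Sw\le a$ give

$$|e_k|\le6\sqrt{a_k\,(S(h^2/w))_k/s}+16a_k/s .$$

The first assertion follows from $h^2\le4w^2$. For the second, square this bound, multiply by $w_k/a_k$, and use $w\cdot S(h^2/w)=(Sw)\cdot(h^2/w)\le\sum_k\omega_kh_k^2$. $\square$

The numbers $\omega_k$ are moderate, and $|f_k|$ has a moderate upper bound independent of $T$. We can therefore fix a moderate $T$ for which, at every step,

$$|z_k'-z_k|\le w_0,\qquad \sum_k\frac{f_k^2}{2T\alpha\omega_k}\le\frac{\epsilon_0}{8}. \tag{3.5}$$

The values $g_b$ and $\sigma\cdot\bar z^j$ are rounded to $O(\Lambda)$ bits, and all processors use the rounded values. Hence

$$G(z)=f+(e-\bar e^{j-1})-\alpha\omega h+o, \tag{3.6}$$

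where the precision is chosen so that the rounding error satisfies $\|o\|_1\le\epsilon_0/64$.

**Proposition 3.2.2** *A stage has traffic $O(Vs\Lambda^3)$.*

*Proof.* There are $O(Vs)$ synchronization messages, $O(V\Lambda)$ announcements of weights, and $O(Vs\Lambda^2)$ messages from Proposition 2.2.1. Allot each local step a fixed number $O(s\Lambda)$ of clock steps, enough for its corrections. The total number of clock steps is then moderate, so every message has $O(\Lambda)$ bits. $\square$

## 3.3 Convergence of a Stage

In this section a superscript $\infty$ marks values at the end of the stage. The negative term in the next proposition comes from the resets. It allows the radii to adapt to the unknown solution without making the error large.

**Proposition 3.3.1** *For every $u$ in the box,*

$$\frac1s\sum_{j=1}^s\big\langle G(z)\cdot(z-u)\big\rangle_j\le\frac\alpha s\Big[\Lambda_1\,|u|\cdot\nabla\Psi(\rho^\infty)-\Psi(\rho^\infty)\Big]+\frac{\epsilon_0}{2}.$$

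*Proof.* Define

$$Q_k(t)=t^2-2tu_k,\qquad E_k=a_k^\infty(w_k^\infty+2|u_k|),\qquad m_{jk}=\langle\omega_kh_k^2\rangle_j ,$$

and put $E=\sum_kE_k$ and $m=\sum_{j,k}m_{jk}$. At any step,

$$\omega_k|Q_k(t)|\le E_k\quad\text{whenever }|t|\le w_k . \tag{3.7}$$

We estimate the contributions of the first three terms of (3.6).

*The steps.* Projection on an interval does not increase distances, so

$$\frac1Tf_k(z_k-u_k)\le\frac{\alpha\omega_k}{2}\big[Q_k(z_k)-Q_k(z_k')\big]+\frac{f_k^2}{2T^2\alpha\omega_k}.$$

Let $z_k^+$ be the value after task (iv). Split the bracket into $Q_k(z_k)-Q_k(z_k^+)$ and $Q_k(z_k^+)-Q_k(z_k')$.

After multiplication by $\omega_k$, the first part telescopes over each run of steps with constant $(a_k,w_k)$. By (3.7), each of the at most $2\Lambda_2+1$ runs contributes at most $2E_k$.

The second part vanishes except at a reset. At a reset $z_k^+=0$, and $\rho_k<|z_k'|\le2\rho_k$ by (3.5). Since $\rho_k\le w_k\le2\rho_k$,

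$$\omega_k\big[Q_k(0)-Q_k(z_k')\big]\le-\tfrac12a_k\rho_k+4a_k|u_k| .$$

By (3.2) and (3.4), one step increases $\Psi(\rho)$ by at most

$$\sum_{k\text{ reset}}\beta\rho_k\,\partial_k\Psi(2\rho)\le2\beta\sum_{k\text{ reset}}a_k\rho_k .$$

Summing over all steps gives

$$\sum_j\langle f\cdot(z-u)\rangle_j\le C\alpha\Lambda_2E+\frac{2\alpha\Lambda_2}{\beta}\,a^\infty\cdot|u|-\frac{\alpha}{8\beta}\big[\Psi(\rho^\infty)-\Psi(w_0\mathbf 1)\big]+\frac{s\epsilon_0}{8}. \tag{3.8}$$

*The anchor term.* We have

$$-h_k(z_k-u_k)=-\tfrac12h_k^2+\tfrac12\big[Q_k(\bar z_k^{j-1})-Q_k(z_k)\big].$$

Convexity gives $\langle Q_k(z_k)\rangle_j\ge Q_k(\bar z_k^j)$. Over a run of complete cycles with constant $(a_k,w_k)$, the averaged brackets multiplied by $\omega_k$ therefore sum to at most $2E_k$. A cycle in which the pair changes also contributes at most $2E_k$, by (3.7). There are $O(\Lambda_2)$ such runs and cycles for each $k$. Thus

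$$-\alpha\sum_j\langle\omega h\cdot(z-u)\rangle_j\le-\frac\alpha2m+C\alpha\Lambda_2E. \tag{3.9}$$

*The prediction errors.* Since $\langle\bar e^{j}\cdot(z-u)\rangle_{j+1}=\langle e\cdot(\bar z^{j+1}-u)\rangle_j$,

$$\sum_j\langle(e-\bar e^{j-1})\cdot(z-u)\rangle_j=\sum_{j<s}\langle e\cdot(z-\bar z^{j+1})\rangle_j+\langle e\cdot(z-u)\rangle_s .$$

Call $(j,k)$ *regular* if $j<s$ and $(a_k,w_k)$ is constant throughout cycles $j$ and $j+1$. For each $k$, at most $4\Lambda_2+1$ values of $j$ are not regular. Each of these contributes at most $2\alpha E_k$, because $|e_k|\le\alpha a_k$.

For a regular pair,

$$\omega_k\big\langle(z_k-\bar z_k^{j+1})^2\big\rangle_j=\omega_k\big\langle(z_k-\bar z_k^j)^2\big\rangle_j+\omega_k(\bar z_k^j-\bar z_k^{j+1})^2\le m_{jk}+m_{j+1,k}.$$

Here we used that the mean minimizes the mean square deviation, and then Jensen's inequality. The contribution of the pair is therefore at most

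$$\frac2\alpha\Big\langle\frac{e_k^2}{\omega_k}\Big\rangle_j+\frac\alpha8(m_{jk}+m_{j+1,k}).$$

By Proposition 3.2.1 and $\alpha^2s=784$,

$$\sum_j\langle(e-\bar e^{j-1})\cdot(z-u)\rangle_j\le\Big(\frac\alpha4+\frac{144}{\alpha s}\Big)m+\frac{1024}{\alpha s}E+C\alpha\Lambda_2E\le\frac\alpha2m+C\alpha\Lambda_2E. \tag{3.10}$$

*Conclusion.* Add (3.8), (3.9) and (3.10). The terms in $m$ cancel, and rounding adds at most $s\epsilon_0/8$. By (3.2) and (3.4),

$$a^\infty\cdot|u|\le8\,|u|\cdot\nabla\Psi(\rho^\infty),\qquad E\le32\Psi(\rho^\infty)+16\,|u|\cdot\nabla\Psi(\rho^\infty).$$

Choose $c_3$ so small that the total coefficient of $\Psi(\rho^\infty)$ is at most $-\alpha$. The coefficient of $|u|\cdot\nabla\Psi(\rho^\infty)$ is then at most $C_3\alpha\Lambda_2^2$ for an absolute constant $C_3$. Finally, choose $c_4$ so small that $\alpha\Psi(w_0\mathbf 1)/(8\beta)\le s\epsilon_0/4$. Division by $s$ completes the proof. $\square$

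**Proposition 3.3.2** *For every $v$ with $n_d/2\le v_d\le8r_d^0$,*

$$\mathcal L(\bar x,v)+\Delta(\bar r)\le\mu\sum_dn_d\Big(\frac{v_d}{r_d^0}-1\Big)^2+\mu\,\Delta(r^0)+\epsilon_0 .$$

*Proof.* Apply Proposition 3.3.1 with $u_b=\hat x_b$ and $u_d=v_d/r_d^0-1$. The function $\mathcal L$ is affine in $x$ and concave in $r$. The left side of that proposition is therefore at least

$$\mathcal L(\bar x,v)-\mathcal L(\hat x,\bar r)=\mathcal L(\bar x,v)+\Delta(\bar r).$$

Put $\kappa_d=r_d^0/\hat r_d$, so that $\sum_bS_{db}\hat x_b=n_d\kappa_d$. Write $\rho=\rho^\infty$ and $W=S\rho$. The bracket in Proposition 3.3.1 is at most the sum over $d$ of

$$\Lambda_1|u_d|\,(\nu_d\rho_d+W_d)+\Lambda_1n_d\kappa_d\,\big(\rho_d+H_d'(W_d)\big)-\tfrac12\nu_d\rho_d^2-H_d(W_d).$$

We use half of each negative term against the terms containing $u_d$:

$$\Lambda_1|u_d|\nu_d\rho_d-\tfrac14\nu_d\rho_d^2\le\Lambda_1^2\nu_du_d^2,\qquad \Lambda_1|u_d|W_d-\tfrac12H_d(W_d)\le\Lambda_1^2\nu_du_d^2 .$$

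The second inequality holds because $|u_d|\le7$, and $tW-H_d(W)\le\nu_dt^2/2$ for $0\le t\le14\Lambda_1$.

For the other half, note that $H_d(W)\ge\nu_dH_d'(W)^2/2$. Both $t=\rho_d$ and $t=H_d'(W_d)$ lie in $[0,14\Lambda_1]$, and on this interval

$$\Lambda_1n_d\kappa_dt-\tfrac14\nu_dt^2\le\Lambda_1^2\min\big(n_d^2\kappa_d^2/\nu_d,\ 14n_d\kappa_d\big).$$

Since $2\Lambda_1^2\alpha/s\le\eta$ and $\eta\nu_d=\mu n_d$, we obtain

$$\mathcal L(\bar x,v)+\Delta(\bar r)\le\mu\sum_dn_du_d^2+\sum_dn_d\min\Big(\frac{\eta^2\kappa_d^2}{\mu},\,14\eta\kappa_d\Big)+\frac{\epsilon_0}{2}.$$

If $\kappa_d\le2$, the minimum is at most $4\eta^2/\mu=\epsilon_0/2$. If $\kappa_d>2$, then $\kappa_d\le7\varphi(\kappa_d)$, and the minimum is at most $98\eta\,\varphi(\kappa_d)\le\mu\,\varphi(\kappa_d)$. $\square$

## 3.4 Convergence of the Sequence of Stages

The first stage starts from $r^0=n$. Each later stage starts from the preceding $\bar r$, with component $d$ clipped to $[n_d,2]$. This interval contains $\hat r_d$, so clipping does not increase $\Delta$. In every stage, $\kappa_d=r_d^0/\hat r_d\ge e^{-\Lambda_0}$.

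**Proposition 3.4.1** *After $\lceil2\Lambda_0\log(1/\epsilon_0)\rceil$ stages, the starting vector satisfies $\Delta(r^0)\le4\Lambda_0\epsilon_0$.*

*Proof.* Use $v_d=\min(\hat r_d,8r_d^0)$ in Proposition 3.3.2. By Proposition 2.1.2,

$$\mathcal L(\bar x,v)\ge-\sum_{d:\ \kappa_d<1/8}n_d\log\frac1{8\kappa_d}.$$

For these tubes, $\log(1/\kappa_d)-1\le\varphi(\kappa_d)\le\Lambda_0$. Since $\log8>2$,

$$\log\frac1{8\kappa_d}\le\varphi(\kappa_d)-1\le\Big(1-\frac1{\Lambda_0}\Big)\varphi(\kappa_d).$$

For every tube, $(v_d/r_d^0-1)^2=(\min(1/\kappa_d,8)-1)^2\le C\varphi(\kappa_d)$. Indeed, both sides vanish to second order at $\kappa_d=1$, the left side is bounded, and $\varphi$ is bounded away from zero outside a neighborhood of $1$. For small $c_1$ it follows that

$$\Delta(\bar r)\le\Big(1-\frac1{2\Lambda_0}\Big)\Delta(r^0)+\epsilon_0 .$$

Iterating from $\Delta(n)\le\Lambda_0$ proves the result. $\square$

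**Theorem 3.4.2** *In the model of Section 1.3, with any number of processors, assume (1.1) and $0<\epsilon\le1/2$. There is a deterministic scheme with traffic*

$$O\big(V\epsilon^{-1/3}\log^9(V/\epsilon)\big)$$

*after which all processors hold the same $\epsilon$-accurate image.*

*Proof.* Run the stages of Proposition 3.4.1 and one more. Output $x_b=\bar x_b+\epsilon/(8B)$, where $\bar x$ comes from the last stage. There are $O(\Lambda^2)$ stages, so the traffic bound follows from (3.3) and Proposition 3.2.2.

Put $q=A\bar x/\hat y$. Call a tube *good* if $1/2\le\kappa_d\le2$ in the last stage, and *bad* otherwise. Then $\sum_{\rm bad}n_d\le6\Delta(r^0)$. We apply Proposition 3.3.2 with $v=\theta\hat r$, chosen as follows.

For a good tube, let $\theta_d$ be $1/q_d$ clipped to $[1/2,2]$. Then $(1-\theta_d)q_d+\log\theta_d=\psi(q_d)$, where

$$\psi(t)=\begin{cases}\log2-t&t<1/2,\\ \varphi(t)&1/2\le t\le2,\\ t/2-\log2&t>2.\end{cases}$$

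Moreover $(\theta_d/\kappa_d-1)^2\le C\psi(q_d)+C\varphi(\kappa_d)$.

For a bad tube, let $\theta_d=\frac12\min(1,\kappa_d)$. Then $(1-\theta_d)q_d+\log\theta_d\ge q_d/2-\Lambda_0-1$ and $(\theta_d/\kappa_d-1)^2\le1$.

In both cases $v_d$ satisfies (3.1). For small $c_1$, Propositions 2.1.2, 3.3.2 and 3.4.1 give

$$\mathcal L(\bar x,\hat r)+\frac12\sum_{\rm good}n_d\psi(q_d)+\frac12\sum_{\rm bad}n_dq_d\le C\Lambda_0\Delta(r^0)+\epsilon_0\le C\Lambda_0^2\epsilon_0 .$$

All three terms on the left are nonnegative.

Since $(Ax)_d/\hat y_d\ge\max(q_d,\epsilon/(16B))$,

$$F(x)-F(\hat x)\le\frac\epsilon8+\mathcal L(\bar x,\hat r)+\sum_dn_d\Big[q_d-1-\log\max\Big(q_d,\frac{\epsilon}{16B}\Big)\Big].$$

The bracket is at most $C\Lambda_0\psi(q_d)$ for a good tube and at most $q_d+C\Lambda_0$ for a bad one. Thus $F(x)-F(\hat x)\le\epsilon/8+C\Lambda_0^3\epsilon_0$, which is at most $\epsilon/4$ for small $c_2$. Proposition 2.1.1 completes the proof. $\square$

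**Corollary 3.4.3** *Assume (1.1), $2\le B\le D$ and $K\ge2\log B$. The accuracy $(\log B)/K$ guaranteed by $K$ EM-ML iterations can be attained with the traffic of $O(K^{1/3}\log^9(VK))$ synchronizations.*

*Proof.* Take $\epsilon=(\log B)/K$ and use $V\le2\sum_i|D_i|$. $\square$

# Chapter 4. A Lower Bound for All Schemes

## 4.1 Basic Properties and Definitions

The notation of Chapters 2 and 3 is not used here, except for $\mathcal D$. Let $m$ be a large integer, and put $L=\log m$ and $\rho=L^2/m$. An event is *likely* if its probability tends to one as $m\to\infty$. We use two published results.

**Correlation and communication** [8, Theorems 4 and 5, inequalities (10) and (19)]. Let $X$ and $Y$ be vectors whose coordinate pairs are independent, each pair consisting of standard normal variables with correlation $\rho$. Let $\Pi$ be the transcript of a two-party protocol with inputs $X$ and $Y$, private randomness, and any number of rounds. Write $P_\Pi^\rho$ for its law, and $P_\Pi^0$ for its law when the inputs are independent. With mutual information computed under correlation $\rho$,

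$$\mathcal D(P_\Pi^\rho,P_\Pi^0)\le\rho^2I(\Pi;X,Y),\qquad I(X;Y)-I(X;Y\mid\Pi)\le\rho^2I(\Pi;X,Y).$$

By the chain rule, the left side of the second inequality equals $I(\Pi;X,Y)-I(\Pi;X\mid Y)-I(\Pi;Y\mid X)$. Consequently

$$\mathcal D(P_\Pi^\rho,P_\Pi^0)\le\frac{\rho^2}{1-\rho^2}\big[I(\Pi;X\mid Y)+I(\Pi;Y\mid X)\big]. \tag{4.1}$$

**Location of eigenvalues** [5, Theorem 5 and its real version in Section 3]. Let $W$ be an $m\times m$ matrix from the Gaussian orthogonal ensemble, with off-diagonal variance $1/m$. Uniformly for $m/10\le k\le9m/10$, the mean square distance between its $k$th largest eigenvalue and the corresponding quantile $\gamma_k$ of the semicircle law on $[-2,2]$ is $O(L/m^2)$.

From now on, $X$ and $Y$ are symmetric matrices, each distributed as $W/\sqrt2$. Under the law $P^\rho$, their corresponding entries are jointly normal with correlation $\rho$. Under $P^0$, they are independent. The sum $X+Y$ is distributed as $\sqrt{1+\rho}\,W$ and as $W$, respectively.

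**Proposition 4.1.1** *There are $E\in[1/2,1]$ and an integer $k\in[m/6,m/2]$ such that, for $H=X+Y-EI$, the following are likely.*

1. *Under both laws, $\|X\|\le2$, $\|H\|\le4$, and all entries of $X$ and $Y$ have absolute value at most $L/\sqrt m$.*
2. *Under both laws, $\|H^{-1}\|\le m^2$ and $\operatorname{tr}|H|^{-1}\le mL^2$.*
3. *The number of positive eigenvalues of $H$ is at least $k$ under $P^\rho$ and less than $k$ under $P^0$.*

*Proof.* Property 1 follows from Gaussian tail bounds and the standard fact that $\|W\|\to2$ in probability.

Choose $E$ uniformly at random. For any real $t$, the probability that $|t-E|<m^{-2}$ is at most $4m^{-2}$, and the mean of $\min(m^2,|t-E|^{-1})$ is $O(L)$. A union bound and Markov's inequality give property 2.

Choose $k$, depending on $E$, so that $(1+\rho/4)\gamma_k=E+O(1/m)$. The semicircle law has mass between $0.19$ and $0.35$ above $E$, so $k$ lies in the stated range. The differences $E-\gamma_k$ and $\sqrt{1+\rho}\,\gamma_k-E$ are both at least $c\rho$. Chebyshev's inequality gives property 3.

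By averaging, some fixed $E$ has total failure probability tending to zero. $\square$

## 4.2 A Linear System That Counts Eigenvalues

We first approximate the sign function, using the construction of Newman [16].

**Proposition 4.2.1** *There are $J=O(L^2)$ pairs of positive numbers $c_j,s_j=O(L)$ such that*

$$R(x)=\sum_{j=1}^J\frac{c_j^2\,x}{x^2+s_j^2}$$

*satisfies $|R(x)-\operatorname{sign}x|\le m^{-20}$ for $m^{-2}\le|x|\le4$.*

*Proof.* List the numbers $4\cdot2^{-i}$, $0\le i\le\lceil\log_2(4m^2)\rceil$, each $2\lceil10L\rceil$ times, as $t_1,\dots,t_{2J}$. Put

$$p(x)=\prod_l(t_l+x),\qquad R(x)=\frac{p(x)-p(-x)}{p(x)+p(-x)}.$$

For $m^{-2}\le x\le4$, every ratio $|t_l-x|/(t_l+x)$ is at most $1$, and at least $20L$ of them are at most $1/3$. Hence $|p(-x)/p(x)|\le m^{-21}$. This gives the approximation, since $R$ is odd.

On the imaginary axis $R(iy)=i\tan\vartheta(y)$, where $\vartheta(y)=\sum_l\arctan(y/t_l)$ increases from $0$ to $J\pi$ for $y>0$. The denominator therefore has $J$ pairs of simple zeros $\pm is_j$, which are all its zeros. The residues of $R$ there are $1/\vartheta'(s_j)>0$. This gives the stated expansion. Comparing coefficients gives $\sum_jc_j^2=\sum_lt_l=O(L)$ and $\sum_js_j^2=\sum_{l<l'}t_lt_{l'}=O(L^2)$. $\square$

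Next we represent $R(H)$ by a larger matrix that is linear in $H$, a device known from lattice field theory [15]. Put $m_1=(2J+1)m$. On vectors $(w,(u_j,v_j)_{j\le J})\in\mathbb R^{m_1}$, define the symmetric matrix

$$\mathcal H\big(w,(u_j,v_j)\big)=\Big(w-\sum_jc_ju_j,\ \big(Hu_j+s_jv_j-c_jw,\ s_ju_j-Hv_j\big)\Big).$$

Write $\mathcal H=\mathcal H_1+\mathcal H_2$, where $\mathcal H_1(w,(u_j,v_j))=(0,(Xu_j,-Xv_j))$. Then $\mathcal H_2$ depends only on $Y$.

Let $\mathcal Ew$ be the vector with first block $w$ and

$$u_j=c_jH(H^2+s_j^2)^{-1}w,\qquad v_j=c_js_j(H^2+s_j^2)^{-1}w .$$

Direct substitution gives, on the event of Proposition 4.1.1,

$$\mathcal H\mathcal Ew=\big(w-R(H)w,\,0\big),\qquad \|\mathcal Ew\|_2^2=\|w\|_2^2+w^TR(H)H^{-1}w\le\|w\|_2^2+2w^T|H|^{-1}w. \tag{4.2}$$

Put $\tau=1/(2L^4)$ and $\theta=1/(8L^8)$. Consider the following system for $\xi=(\xi_1,\xi_2)\in\mathbb R^{2m_1}$:

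$$\mathcal H_1\xi_1+\mathcal H_2\xi_2=0,\qquad \xi_1-\xi_2=0,\qquad \big((\xi_2)_1,\dots,(\xi_2)_k\big)=(0,\dots,0,\tau). \tag{4.3}$$

We abbreviate it as $\mathcal M\xi=f$. The columns belonging to $\xi_1$ depend only on $X$, and those belonging to $\xi_2$ depend only on $Y$.

**Proposition 4.2.2** *The following are likely.*

1. *Under $P^\rho$, some $\xi$ with $\|\xi\|_\infty\le1$ has $\|\mathcal M\xi-f\|_2\le m^{-19}$.*
2. *Under $P^0$, every $\xi$ with $\|\xi\|_1\le m^2$ has $\|\mathcal M\xi-f\|_1\ge\theta$.*

*Proof.* Under $P^\rho$, let $U$ be the positive spectral subspace of $H$, and let $K$ be spanned by the coordinate vectors $k,\dots,m$. Under $P^0$, let $U$ be the negative spectral subspace, and let $K$ be spanned by the coordinate vectors $1,\dots,k$. In both cases it is likely that $\dim U+\dim K>m$. On that event, let $w$ be a uniformly random unit vector of $U\cap K$. We claim that it is likely that

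$$|w_k|\ge\frac1{L\sqrt m},\qquad \|\mathcal Ew\|_\infty\le\frac{2L^3}{\sqrt m},\qquad \|\mathcal H_1\mathcal Ew\|_\infty\le\frac{2L^3}{\sqrt m}. \tag{4.4}$$

Given the eigenvalues, the eigenvectors of $H$ form a uniformly random orthonormal basis. Rotating those that span $U$ leaves $U$ unchanged. The coordinates of $w$ in these eigenvectors are therefore uniform on a sphere. Since $\dim U\ge m/6$, the conditional mean of $w^T|H|^{-1}w$ is at most $6L^2$ when $\operatorname{tr}|H|^{-1}\le mL^2$. By (4.2) and Markov's inequality, it is likely that $\|\mathcal Ew\|_2\le L^2$ and $\|\mathcal H_1\mathcal Ew\|_2\le2L^2$.

Now let $O$ be an orthogonal matrix that preserves $K$. The law of $(X,Y,w)$ equals that of $(OXO^T,OYO^T,Ow)$. Under this substitution, every block $y\in\mathbb R^m$ of $\mathcal Ew$ or $\mathcal H_1\mathcal Ew$ becomes $Oy$. So the projections of $y$ on $K$ and $K^\perp$ have uniformly distributed directions. Both subspaces have dimension at least $m/7$. Hence $\|y\|_\infty\le L\|y\|_2/\sqrt m$, except with probability $O(me^{-cL^2})$. Also, $w$ is uniform on the unit sphere of $K$, so $|w_k|<1/(L\sqrt m)$ has probability $O(1/L)$. This proves (4.4).

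Under $P^\rho$, take $\xi_1=\xi_2=\tau\,\mathcal Ew/w_k$. By (4.4), $\|\xi\|_\infty\le1$. The last two equations of (4.3) hold exactly. By (4.2), the residual of the first has norm at most $m^{-20}\tau L\sqrt m$.

Under $P^0$, let $\delta_1,\delta_2,\delta_3$ be the residuals of the three equations at $\xi$. Then $\mathcal H\xi_2=\delta_1-\mathcal H_1\delta_2$. Moreover $\mathcal H\mathcal Ew$ is within $m^{-20}$ of $(2w,0)$, and $w$ is supported on the first $k$ coordinates. Taking the inner product with $\mathcal Ew$ and using symmetry gives

$$\big|\mathcal Ew\cdot\delta_1-\mathcal H_1\mathcal Ew\cdot\delta_2-2w\cdot\delta_3-2\tau w_k\big|\le m^{-18}.$$

By (4.4),

$$\frac{4L^3}{\sqrt m}\,\|\mathcal M\xi-f\|_1\ge\frac1{L^5\sqrt m}-m^{-18},$$

which proves the second assertion. $\square$

## 4.3 Reduction to Reconstruction

**Theorem 4.3.1** *There is a constant $c>0$ with the following property. For $V^{-3}\le\epsilon\le c$, there is a family of two-processor problems of volume at most $V$, with common data $n^*$, with $B<D$, and satisfying (1.1). Any randomized scheme that produces an $\epsilon$-accurate image with probability at least $2/3$ on every problem of the family has worst-case traffic at least*

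$$\frac{c\,V\epsilon^{-1/3}}{\log^{14}(1/\epsilon)}.$$

*This holds even if each processor outputs only its own pixels.*

*Proof.* Put

$$m=\big\lfloor\epsilon^{-1/3}\log^{-8}(1/\epsilon)\big\rfloor,\qquad M=\lfloor V/(16m_1)\rfloor .$$

For small $\epsilon$ we have $M\ge1$ and $\epsilon\le m^{-3}L^{-24}$.

*One block.* Clip the entries of $X$ and $Y$ to $[-L/\sqrt m,L/\sqrt m]$. It is likely that this changes nothing. There is then a fixed matrix $\Gamma$ with $|\mathcal M_{il}|\le\Gamma_{il}$ whose row and column sums are at least $1$ and which satisfies

$$Z:=2\sum_{i,l}\Gamma_{il}=O(m^{3/2}L^3).$$

Indeed, $\mathcal M$ contains $4J$ blocks $\pm X$ or $\pm Y$, and its other terms are $O(Jm)$ fixed numbers of size $O(L)$.

Create two tubes $(i,\sigma)$ for each equation and two pixels $(l,\sigma')$ for each unknown, where $\sigma,\sigma'=\pm1$. The pixels of $\xi_1$ go to $\mathcal P_1$, and those of $\xi_2$ go to $\mathcal P_2$. The unnormalized matrix entries and data are

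$$\Gamma_{il}+\sigma\sigma'\mathcal M_{il}\ge0,\qquad n_{i\sigma}=\sum_l\Gamma_{il}+\sigma f_i\ge\tfrac12 .$$

The data sum to $Z$. For an image $x\ge0$, put $\xi_l=x_{l,+}-x_{l,-}$. Its projection is

$$y_{i\sigma}=\sum_l\Gamma_{il}(x_{l,+}+x_{l,-})+\sigma(\mathcal M\xi)_i .$$

In case 1 of Proposition 4.2.2, the image $x_{l,\pm}=(1\pm\xi_l)/2$ has $\mathcal D(n,y)\le\sum(n-y)^2/y\le m^{-30}$.

Conversely, suppose that an image has $\mathcal D(n,y)\le\delta\le Z$. The inequality $\mathcal D(n,y)\ge\|\sqrt n-\sqrt y\|_2^2$ and the Cauchy-Schwarz inequality give $\|y-n\|_1\le3\sqrt{Z\delta}$. Subtracting the two tubes of each equation, and using $\sum y\ge2\sum x$, we get

$$\|\mathcal M\xi-f\|_1\le\tfrac32\sqrt{Z\delta},\qquad \|\xi\|_1\le2Z. \tag{4.5}$$

*The family.* Take $M$ blocks with disjoint pixels and tubes, built from pairs $(X_1,Y_1),\dots,(X_M,Y_M)$. Divide the data by $MZ$, and divide the entries of each pixel by their sum $2\sum_i\Gamma_{il}$. This only rescales the pixel values by fixed factors.

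A block has $4m_1$ pixels and $4m_1+2k\le6m_1$ tubes, so $B<D$ and the volume is at most $V$. Every tube has an entry of at least $m^{-C}$, so (1.1) holds. Finally,

$$\ell-\min\ell=\frac1{MZ}\sum_{\text{blocks}}\big[\mathcal D(n,y)-\min\mathcal D(n,y)\big]. \tag{4.6}$$

*Removing the clock.* After each message, either processor can compute the step at which it would next speak if the other stayed silent. The processors exchange these step numbers one bit at a time, with their lengths in unary first, until the earlier one is identified. The cost is proportional to the length of the earlier number, which is charged to the next message. A scheme thus gives an ordinary two-party protocol whose transcript $\Pi$ has at most $\mathcal C=O(1+\text{traffic})$ bits. We condition throughout on any shared randomness.

*A test for one block.* After the reconstruction, each processor forms its part of $\xi$ for the chosen block. The test rejects if either part has $1$-norm above $2Z$. Otherwise $\mathcal P_1$ sends its contribution to $\mathcal M\xi$, rounded with total error at most $\theta/4$. Then $\mathcal P_2$ announces acceptance if the computed residual has $1$-norm at most $\theta/2$. The test uses $O(mL^3)$ bits.

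If the pair of the chosen block has law $P^0$, the test accepts with probability $o(1)$, whatever the other blocks are. This follows from Proposition 4.2.2, because $4Z\le m^2$.

Now let all pairs be independent with law $P^\rho$. By (4.6), an $\epsilon$-accurate image has excess at most $10\epsilon Z$ in at least nine tenths of the blocks. If such a block satisfies case 1 of Proposition 4.2.2, then (4.5) bounds its residual by

$$\tfrac32\sqrt{10\epsilon Z^2+Zm^{-30}}=O(L^{-9})\le\theta/4 ,$$

and its test accepts. The mean acceptance probability over the blocks is thus at least $0.6-o(1)$. Hence at least $M/4$ blocks have acceptance probability at least $0.4$.

*Selecting a block.* We use the direct-sum argument of [1]. For block $i$, put

$$I_i=I(\Pi;X_i\mid X_{<i},Y_{\ge i})+I(\Pi;Y_i\mid X_{\le i},Y_{>i}).$$

The pairs are independent. Therefore the first term does not decrease if we also condition on $Y_{<i}$, and the second does not decrease if we also condition on $X_{>i}$. The chain rule then bounds $\sum_iI_i$ by twice the entropy of $\Pi$, which is at most $2\mathcal C$. Some block $i$ with acceptance probability at least $0.4$ thus has $I_i\le8\mathcal C/M$.

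Given a single pair $(X,Y)$, the processors use it as block $i$. They draw $X_{<i}$ and $Y_{>i}$ with shared randomness. Processor $\mathcal P_1$ privately draws $X_{>i}$ given $Y_{>i}$, and $\mathcal P_2$ privately draws $Y_{<i}$ given $X_{<i}$, both with correlation $\rho$. They run the protocol and then the test for block $i$.

This procedure accepts with probability at least $0.4$ under $P^\rho$ and $o(1)$ under $P^0$. For large $m$, the discrimination between the two laws of its transcript is therefore at least $1$. Applying (4.1) for each value of the shared randomness and averaging gives

$$1\le2\rho^2\big(8\mathcal C/M+O(mL^3)\big).$$

Since $\rho^2mL^3\to0$ and $m_1=O(mL^2)$,

$$\mathcal C\ge\frac{cM}{\rho^2}\ge\frac{cVm}{L^6}\ge\frac{cV\epsilon^{-1/3}}{\log^{14}(1/\epsilon)}.\qquad\square$$

# Chapter 5. Conclusions and Future Work

## 5.1 Conclusions

In the model of Section 1.3, under assumption (1.1) and for small $\epsilon\ge V^{-3}$, the worst-case traffic needed for an $\epsilon$-accurate reconstruction is $V\epsilon^{-1/3}$, up to logarithmic factors.

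**Reduced communications.** Local iteration between synchronizations, as proposed in [17], can reduce the traffic of $K$ iterations to that of about $K^{1/3}$ at the same guaranteed likelihood accuracy, when $B\le D$. The scheme achieves this by replacing outdated projections with predictions that are corrected only when they fail. It requires no assumption on conditioning, sparsity or scanner geometry.

**Limits.** No scheme has a smaller exponent for all system matrices, even with randomization, unlimited local computation and any number of messages.

## 5.2 Future Work

Our corrections are sent one at a time. It is open whether they can be grouped into about $\epsilon^{-1/3}$ rounds, which would control latency as well as traffic. A practical version would also have to divide the arithmetic among the processors instead of repeating it on each. Finally, we do not know whether the term $B$ can be removed from the volume when pixels greatly outnumber tubes.
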